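# A randomized phase I–phase II method with a nearly optimal number of Lagrangian Hessians for convex quadratic minimax problems

Claude

*Autonomous unpublished manuscript*

We consider inequality constrained minimax problems defined by $m$ convex quadratic functions on a known compact convex set in $R^N$. One evaluation supplies all values, all gradients and one Hessian of the Lagrangian. We give a randomized method that needs $m^{1/4}$ evaluations per digit of accuracy, up to logarithmic factors that include $\log N$. It requires no feasible starting point, constraint qualification or strong convexity. We also prove that no randomized method has a smaller exponent, using a specially constructed set of polynomial dimension. If the Hessians are bounded by $L$, the diameter by $D$ and the values by $LD^2$, then in polynomially large dimension the worst-case number of evaluations for accuracy $\varepsilon$ is $\min\{m^{1/4},(LD^2/\varepsilon)^{1/3}\}$, up to logarithmic factors. Arithmetic operations are not counted.

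## 1. Introduction

Variable metric methods for minimax problems linearize each problem function and represent all the curvature by one matrix. Han's method [10] and Kiwiel's phase I–phase II method [11] are of this type. Kiwiel recommends a matrix close to the Hessian of the Lagrangian, but leaves its choice open. His linear rate needs a feasible start, Slater's condition and a positive definite Lagrangian Hessian, and it deteriorates with the condition numbers. We ask how fast any method can converge if it receives all values, all gradients and one Lagrangian Hessian at a time. This is the usual information in nonlinear programming.

Let $m$ be the number of functions and $K=LD^2/\varepsilon$. With gradients alone, the optimal order in high dimension is $K^{1/2}$, apart from factors depending on multipliers or logarithms [8, 12, 21]. For convex quadratic functions, interior point methods need $O(m^{1/2})$ Newton steps per digit [13], and each step uses a bounded number of evaluations. The second-order lower bounds of [2] and the minimax lower bounds of [5] use nonquadratic functions, so they do not measure the loss caused by summing the Hessians.

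We answer the question, up to logarithmic factors, for convex quadratic functions on a known compact convex set. Theorem 5.3 gives a randomized method with $m^{1/4}$ evaluations per digit. Its dependence on the dimension is logarithmic, and no condition number enters. A deterministic variant needs about $K^{1/3}$ evaluations (Theorem 5.4). Theorem 6.6 shows that neither exponent can be lowered, even by randomized methods that compute exactly and use weights of both signs. The set used in that theorem is not a ball.

Several ingredients have earlier sources. Acceleration by minimization over small balls is due to Carmon et al. [4]. It was combined with exponential smoothing of a maximum in [4, 5], where chains of the length used in section 6 also appear. Our penalty function resembles those of [3]. Our Hessian estimates are a matrix version of the count-min sketch [7], with a harmonic mean replacing the minimum. The lower bound adapts pointer chasing [14], the splitting of a secret against noisy observation [6], Gaussian matrix oracles [18], and random hashing of a small family of distributions [19].

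Section 2 states the problem. The search direction subproblem is studied in section 3, and the method is given in section 4. Section 5 establishes its rate of convergence, and section 6 proves the lower bound. Conclusions follow.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\preceq$ for the semidefinite order, and $t_+=\max\{t,0\}$. Inequalities between vectors hold componentwise. KL, TV and $\mathcal I$ denote relative entropy, total variation distance and mutual information.

## 2. Problem statement

Consider the problem
$$\text{minimize } f_0(x)=\max_{i\in I_0}f_i(x)\quad\text{subject to } f_i(x)\le0,\ i\in I,\quad x\in X, \tag{2.1}$$
where $I_0\neq\emptyset$ and $I$ partition $\{1,\dots,m\}$. The set $I$ may be empty.

HYPOTHESIS 2.1. The set $X\subset R^N$ is compact and convex, with diameter at most $D$. The functions $f_1,\dots,f_m$ are convex and quadratic, and $|f_i|\le V$ on $X$. The problem is feasible, with optimal value $f^*$. The set $X$ and the numbers $D,V$ are known.

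For $0<\varepsilon\le V$, an *$\varepsilon$-solution* is a point $x\in X$ with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\in I$. An *evaluation* at $(x,w)\in R^N\times R^m$ returns
$$f_i(x),\ f_i'(x)\quad(i=1,\dots,m),\qquad \sum_i w_if_i''.$$
Only evaluations are counted. Our methods use $x\in X$ and $w\ge0$, whereas the lower bound allows all $(x,w)$.

We shall use four known facts.

**(A)** [20] If $Y_1,\dots,Y_R$ are independent symmetric $N\times N$ matrices with $0\preceq Y_r\preceq \mathrm{Id}$ and $\mathbb EY_r\succeq \mathrm{Id}/2$, then $R^{-1}\sum Y_r\succeq \mathrm{Id}/4$ with probability at least $1-Ne^{-R/16}$.

**(B)** [1, 15] For $d\ge3$, every law $\mu$ on $SO(d)$ satisfies $W_2^2(\mu,\text{Haar})\le 8\,\mathrm{KL}(\mu\|\text{Haar})/(d-2)$. Here $W_2$ is the quadratic transport distance for the Frobenius norm.

**(C)** [9, 16] Let subsets of a finite probability space be indexed by $W\in R^k$. Suppose that the membership of each point is determined by the signs of $s$ polynomials in $W$ of degree at most $e$. In a sample of $M$ independent points, the frequencies of all these subsets are within $\eta$ of their probabilities, except with probability $8(c_0esM)^k\exp(-M\eta^2/32)$. Here $c_0$ is an absolute constant.

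**(D)** Let $\xi-\theta$ be a standard Gaussian vector. Suppose that $\xi$ is observed through adaptively chosen linear functionals, and let $Q$ be the orthogonal projection onto their span. The likelihood ratio against $\theta=0$ is $\exp(\langle Q\xi,\theta\rangle-\langle Q\theta,\theta\rangle/2)$, and the relative entropy is $\mathbb E|Q\theta|^2/2$. Given the observations, the component of $\xi-\theta$ in $\ker Q$ is standard Gaussian. These assertions follow by orthonormalizing the functionals one at a time.

## 3. The search direction finding subproblem

The method minimizes functions $P(x)=\Phi(g(x))$, where each $g_i$ is a known positive multiple of $f_i$ plus a known constant. Put
$$G_i=g_i'',\qquad q_i(d)=\tfrac12\langle G_id,d\rangle,\qquad H(w,w')=\sum_i(\sqrt{w_i}-\sqrt{w_i'})^2 .$$
We use two functions $\Phi$:
$$\Phi(t)=\log\sum_i e^{t_i},\qquad \Phi(t)=\sum_i\psi(t_i), \tag{3.1}$$
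where $\psi'(t)=1/(1-t)$ for $t\le0$ and $\psi'(t)=\min\{e^t,9m\}$ for $t\ge0$. Both are convex. Their gradients are positive, with sum at most $9m^2$. For $w=\Phi'(t)$ and $w'=\Phi'(t')$ we have
$$w'\le e^{2\max_i|t_i'-t_i|}\,w,\qquad \Phi(t')\ge\Phi(t)+\langle w,t'-t\rangle+H(w,w'). \tag{3.2}$$
The first relation is immediate. For the second, note that
$$\Phi(t')-\Phi(t)-\langle w,t'-t\rangle\ge\sum_i\big[w_i'-w_i-w_i\log(w_i'/w_i)\big].$$
This is an equality for the first function, and follows from $0\le\psi''\le\psi'$ for the second. Now use $\log s\le2(\sqrt s-1)$.

Let $B$ be positive definite and $\|d\|^2=\langle Bd,d\rangle$. We need known matrices $C_i$ such that
$$G_i\preceq C_i\preceq4(G_i+\beta B),\qquad i=1,\dots,m, \tag{3.3}$$
with a small $\beta>0$.

PROPOSITION 3.1. *Let $B\succeq\sum G_i$ be known, and let $p,R$ be positive integers. With $pR$ evaluations one can compute matrices that satisfy (3.3) with $\beta=1/p$, with probability at least $1-mNe^{-R/16}$.*

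Proof. For each $r\le R$, assign the indices independently and uniformly to $p$ groups, and evaluate the sum of the $G_j$ in each group. Let $S_{ir}$ be $B/p$ plus the sum for the group containing $i$. Define
$$C_i=\Big(R^{-1}\sum_rS_{ir}^{-1}\Big)^{-1}.$$
With $D_i=G_i+B/p$ we have $S_{ir}\succeq D_i$ and $\mathbb ES_{ir}\preceq2D_i$. Since inversion is operator convex, the matrices $D_i^{1/2}S_{ir}^{-1}D_i^{1/2}$ satisfy the assumptions of (A). Hence $D_i\preceq C_i\preceq4D_i$ for all $i$ with the stated probability. ■

Suppose that (3.3) holds. Let $Y\subset X$ be compact and convex, with
$$\beta\|v-v'\|^2\le1/8\quad\text{for } v,v'\in Y. \tag{3.4}$$
We wish to minimize $h=P+\pi$ on $Y$, where $\pi$ is a known convex quadratic. Given $u\in Y$, put
$$\hat q_i(d)=\big(\tfrac1{16}\langle C_id,d\rangle-\tfrac1{32}\big)_+,\qquad \hat g_i(v)=g_i(u)+\langle g_i'(u),v-u\rangle+\hat q_i(v-u).$$
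By (3.3) and (3.4), on $Y-Y$ we have
$$\hat q_i\le q_i/2,\qquad q_i\le8\hat q_i+\min\{q_i,1/4\}. \tag{3.5}$$
Starting from $w^0=0$, let $v^k$ solve the convex subproblem
$$\underset{v\in Y}{\text{minimize}}\ \ h_k(v)=\Phi(\hat g(v))+\tfrac14\langle w^k,q(v-u)\rangle+\pi(v). \tag{3.6}$$
Then set $w^{k+1}=\Phi'(\hat g(v^k))$ and $u^k=u+(v^k-u)/16$. Forming (3.6) takes one Lagrangian Hessian, and computing $h(u^k)$ takes one more evaluation.

PROPOSITION 3.2. *Let $\Delta=h(u)-\min_Yh\ge\delta>0$. Then $h(u^k)\le h(u)-\Delta/32$ for some $k=O(\log(2+m/\delta))$.*

Proof. Let $v^*$ minimize $h$ on $Y$. Put $d^*=v^*-u$, $d^k=v^k-u$, $w^*=\Phi'(g(v^*))$ and
$$E_k=\tfrac12\langle w^k,q(d^*)\rangle+H(w^k,w^*).$$
By the chain rule, $v^k$ also minimizes the convex function $\langle w^{k+1},\hat g(v)\rangle+\frac14\langle w^k,q(v-u)\rangle+\pi(v)$ on $Y$. Compare its values at $v^k$ and $v^*$, using $\hat g(v^*)\le g(v^*)-q(d^*)/2$. Adding (3.2) with $t=\hat g(v^k)$ and $t'=g(v^*)$ gives
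$$h_k(v^k)\le h(v^*)+E_k/2-E_{k+1}. \tag{3.7}$$

Let $e_i=\min\{q_i(d^k),1/4\}/16$. Since $g$ is quadratic, (3.5) gives
$$g(u^k)\le\tfrac{15}{16}g(u)+\tfrac1{16}\big(\hat g(v^k)+e\big).$$
We have $0\le e_i\le1/64$ and $w_i^{k+1}\le2w_i^k+2\big(\sqrt{w_i^{k+1}}-\sqrt{w_i^k}\big)^2$. Also $H(w^k,w^{k+1})\le2(E_k+E_{k+1})$. So convexity and (3.2) yield
$$\Phi(\hat g(v^k)+e)-\Phi(\hat g(v^k))\le2\langle w^{k+1},e\rangle\le\tfrac14\langle w^k,q(d^k)\rangle+\tfrac18(E_k+E_{k+1}).$$
Together with (3.7), this gives
$$h(u^k)\le h(u)-\Delta/16+(5E_k-7E_{k+1})/128.$$
If the assertion fails at $k$, then $E_{k+1}<5E_k/7$ and $E_k>4\delta/5$. Since $E_0\le9m^2$, the proof is complete. ■

We repeatedly replace $u$ by the best of $u$ and the points $u^k$. This reduces an initial error $\Omega$ to $\delta$ with $O(\log^2(2+(m+\Omega)/\delta))$ evaluations.

## 4. The method

The following procedure minimizes $P$ to accuracy $\delta$ on a compact convex set $Z\subset X$. It is given matrices satisfying (3.3), a bound $D_Z$ on the $\|\cdot\|$-diameter of $Z$, and a number $\Omega\ge\max_ZP-\min_ZP$.

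**The inner procedure**

*Step 0 (Initial data).* Set $\theta=\min\{1,(32\beta D_Z^2)^{-1/3}\}$ and $r=\sqrt\theta D_Z$. Choose $y\in Z$ and set $\underline P=P(y)-\Omega$.

*Step 1 (New cycle).* Set $U=P(y)$ and $\gamma=U-\underline P$. If $\gamma\le\delta$, return $y$. Otherwise set $z=y$ and $\lambda=\theta\gamma/(16r^2)$.

*Step 2 (Direction finding).* Let $\varphi(v)=P((1-\theta)y+\theta v)$. Find $\tilde z$ that minimizes $\varphi(v)+\frac\lambda2\|v-z\|^2$ on $\{v\in Z:\|v-z\|\le r\}$ to accuracy $\theta^2\gamma/512$.

*Step 3 (Serious or null step).* If $\varphi(\tilde z)\le P(y)-\theta\gamma/8$, replace $y$ by $(1-\theta)y+\theta\tilde z$ (a serious step). Otherwise replace $z$ by $\tilde z$ (a null step).

*Step 4.* If $P(y)\le U-\gamma/4$, go to Step 1. If this cycle has had more than $2/\theta$ null steps, set $\underline P=U-\gamma/2$ and go to Step 1. Otherwise go to Step 2.

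In Step 2 the argument of $P$ ranges over a set of diameter at most $2\theta r$. This set satisfies (3.4), so section 3 applies.

The main algorithm keeps levels $b_i$ and targets $a_i$. The levels equal $\bar b$ for $i\in I_0$ and $\nu$ for $i\in I$. Given a failure probability $\alpha\in(0,1)$, put
$$\kappa=2\log(8m),\qquad\rho=260\kappa m,\qquad J=\lceil13\log(4V/\varepsilon)\rceil.$$

**The algorithm**

*Step 0 (Initial data).* Choose $x\in X$. Set $\bar b=\nu=3V$ and $l=-V$.

*Step 1 (Phase and targets).* The iteration belongs to phase I if $I\ne\emptyset$ and $\nu>\varepsilon$, and to phase II otherwise. In phase II, return $x$ if $\bar b-l\le\varepsilon$. Set $a_i=(\bar b+l)/2$ for $i\in I_0$ and $a_i=0$ for $i\in I$.

*Step 2 (Scaling).* Set $s_i=b_i-f_i(x)$, $g_i=\kappa(f_i-a_i)/s_i$, $B=\sum G_i+\mathrm{Id}/D^2$ and
$$Z=\Big\{y\in X:\ f_i(x)+\langle f_i'(x),y-x\rangle\le b_i\text{ for all }i,\ \ \sum_iq_i(y-x)\le4\kappa\rho\Big\}.$$

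*Step 3 (Curvature estimates).* Apply Proposition 3.1 with $p=\lceil m^{1/4}\rceil$ and $R=\lceil16\log(mNJ/\alpha)\rceil$.

*Step 4 (Centering).* Run the inner procedure with the second function in (3.1), $D_Z^2=33\kappa\rho$, $\Omega=\rho^5$ and $\delta=1/(16\rho^3)$. Call the result $\tilde y$, and set $\tilde w=\Phi'(g(\tilde y))$.

*Step 5 (Updating).* If $\sum\tilde w_i>8m$, replace $l$ by $(\bar b+l)/2$. Otherwise replace $x$ by $(x+\tilde y)/2$, and also replace $\nu$ by $3\nu/4$ in phase I, or $\bar b$ by $\bar b-(\bar b-l)/8$ in phase II. Go to Step 1.

The estimates of Step 3 hold in all directions at once. They can therefore be reused throughout Step 4, although the iterates depend on them.

## 5. Rate of convergence

PROPOSITION 5.1. *The inner procedure returns a point with $P(y)\le\min_ZP+\delta$ after $O\big(\theta^{-1}\log^3(2+(m+\Omega)/(\theta\delta))\big)$ evaluations.*

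Proof. A cycle has $O(1/\theta)$ steps and multiplies $\gamma$ by at most $3/4$. With section 3, this gives the count. It remains to show that $\underline P$ stays a lower bound.

Let $y^*$ minimize $P$ on $Z$, and suppose that $P(y^*)\le U-\gamma/2$. During the cycle $P(y)>U-\gamma/4$, so $\varphi(y^*)\le P(y)-\theta\gamma/4$. At a null step we therefore have $\varphi(\tilde z)>\varphi(y^*)+2\lambda r^2$.

Let $\bar z$ be the exact solution in Step 2. The accuracy of that step is $\theta\lambda r^2/32$, so
$$\varphi(\bar z)\ge\varphi(y^*)+\lambda r^2,\qquad\|\tilde z-\bar z\|\le r^2/(4D_Z).$$
The point $\bar z$ minimizes $\varphi+\frac{\lambda'}2\|\cdot-z\|^2$ on $Z$ for some $\lambda'\ge\lambda$, and either $\lambda'=\lambda$ or $\|\bar z-z\|=r$. By strong convexity,
$$\|z-y^*\|^2-\|\bar z-y^*\|^2\ge\|\bar z-z\|^2+2[\varphi(\bar z)-\varphi(y^*)]/\lambda'\ge r^2.$$
Thus each null step lowers $\|z-y^*\|^2$ by at least $r^2/2=\theta D_Z^2/2$. Hence there are at most $2/\theta$ null steps, and the update of $\underline P$ in Step 4 is valid. ■

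Let $S(b)=\{y\in X:f_i(y)\le b_i\text{ for all }i\}$. We call $x\in X$ a *center* for $b$ if all $s_i=b_i-f_i(x)$ are positive and
$$\sum_i(b_i-f_i(y))/s_i\le\rho\quad\text{for all }y\in S(b). \tag{5.1}$$

PROPOSITION 5.2. *Suppose that $x$ is a center for $b$, that $0\le b-a\le4s$, and that Step 3 yields (3.3).*

*(i) If $S(a)\ne\emptyset$, then $\sum\tilde w_i\le8m$.*

*(ii) If $\sum\tilde w_i\le8m$ and $(3b+a)/4\le b^+\le b$, then $(x+\tilde y)/2$ is a center for $b^+$, with slacks $s^+\ge(b-a)/4$.*

Proof. We first check the data of Step 4. For $y\in S(b)$, the $i$-th slack at $(x+y)/2$ is at least $s_iq_i(y-x)/(4\kappa)$. Hence (5.1) gives $S(b)\subset Z$. The bound $D_Z$ follows from the definition of $Z$.

For $y\in Z$ we have $f_i(y)\le b_i+4\rho s_i$ and $x+(y-x)/(4\rho)\in S(b)$. By (5.1) and convexity, the latter implies $b_i-f_i(y)\le4\rho^2s_i$. Thus $|g_i|\le4\kappa\rho^2\le\rho^3-1$ on $Z$. Consequently $\Omega=\rho^5$ is valid, and $\psi'(g_i)\ge\rho^{-3}$ on $Z$.

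Let $\hat y$ minimize $P$ on $Z$, and put $\hat t=g(\hat y)$ and $\hat w=\Phi'(\hat t)$. Optimality and convexity give
$$\langle\hat w,g(y)\rangle\ge\langle\hat w,\hat t\rangle\quad\text{for } y\in Z. \tag{5.2}$$
By (3.2), (5.2) and Proposition 5.1, $H(\hat w,\tilde w)\le1/(16\rho^3)$. Hence $\hat w/2\le\tilde w\le2\hat w$. Note also that $\hat w_i\hat t_i\ge-1$.

(i) Taking $y\in S(a)$ in (5.2) gives $\sum\hat w_i(\hat t_i)_+\le m$. Since $\hat w_i\le3+\hat w_i(\hat t_i)_+$, we get $\sum\hat w_i\le4m$.

(ii) Put $\tilde t=g(\tilde y)$. Since $\tilde w_i\le8m$, we have $\tilde t_i\le\kappa/2$, and so $1-\tilde t_i/\kappa\ge1/(\kappa\tilde w_i)$. By convexity,
$$s_i^+\ge\frac{b_i-a_i}4+\frac{s_i}2\Big(1-\frac{\tilde t_i}\kappa\Big)\ge\frac{b_i-a_i}4+\frac{s_i}{4\kappa\hat w_i}.$$
For $y\in S(b^+)$, relation (5.2) and $\sum\hat w_i\le16m$ now give
$$\sum_i\frac{b_i^+-f_i(y)}{s_i^+}\le4\kappa\sum_i\hat w_i\frac{b_i-f_i(\hat y)}{s_i}\le4\kappa\sum_i\hat w_i\Big(4-\frac{\hat t_i}\kappa\Big)\le256\kappa m+4m\le\rho.\ ■$$

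We can now state the first principal result.

THEOREM 5.3. *Under Hypothesis 2.1, with probability at least $1-\alpha$ the algorithm returns an $\varepsilon$-solution after*
$$O\big(m^{1/4}\,[\log^4(2m)+\log(NJ/\alpha)]\,J\big)$$
*evaluations, where $J=\lceil13\log(4V/\varepsilon)\rceil$ and the implied constant is absolute.*

Proof. With probability at least $1-\alpha$, (3.3) holds in each of the first $J$ iterations. Initially $2V\le s_i\le4V$, so the assumptions of Proposition 5.2 hold. They persist by part (ii), because $b-a$ never increases.

In phase I the set $S(a)$ contains every feasible point. By part (i), each iteration of this phase multiplies $\nu$ by $3/4$. In phase II each iteration multiplies $\bar b-l$ by at most $7/8$, and part (i) preserves $l\le f^*$.

Thus the algorithm stops within $J$ iterations, with $f_0(x)<\bar b\le f^*+\varepsilon$ and $f_i(x)<\nu\le\varepsilon$ for $i\in I$. Step 3 takes $pR$ evaluations. In Step 4 we have $\theta^{-1}=O(m^{1/4}\log^{2/3}(2m))$, and Proposition 5.1 gives the count. ■

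When $m$ is large, Proposition 3.1 can be dispensed with.

THEOREM 5.4. *Assume also that $f_i''\preceq L\,\mathrm{Id}$ for a known $L>0$, and put $K=LD^2/\varepsilon$. Then an $\varepsilon$-solution can be found deterministically with $O\big((1+K)^{1/3}\log^5(2+m+K+V/\varepsilon)\big)$ evaluations.*

Proof. Put $\mu=\varepsilon/(4\log(2m))$. For a trial level $a$, let $g_i=(f_i-a)/\mu$ on $I_0$ and $g_i=f_i/\mu$ on $I$. Run the inner procedure on $X$ with the first function in (3.1), $B=\mathrm{Id}$, $\beta=L/\mu$, $C_i=\beta\,\mathrm{Id}$, $\Omega=2V/\mu$ and $\delta=\log(2m)$.

If the result satisfies $P(y)\le2\log(2m)$, then $f_0(y)\le a+\varepsilon/2$ and $f_i(y)\le\varepsilon/2$ on $I$. Otherwise $\min_XP>\log m$, so $a<f^*$. Bisection on $[-V,V]$ completes the proof. ■

## 6. Optimality of the rate

In this section $I=\emptyset$, and the letters of sections 3–5 are reused with new meanings.

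The solution of our problem will follow a hidden path through $T$ layers. At each node a rotation produces a codeword, which determines the next node. The rotation is split into factors, and each factor is masked by the Hessians of other functions. We shall show that $T$ evaluations unmask few nodes, so a method must discover the path one layer at a time.

Let $T$ be a sufficiently large integer, and put
$$\ell=2\lceil20\log_2T\rceil,\quad n=4^\ell,\quad d=n^3,\quad c=272T^3\ell^3,\quad\tau=1/(c\ell),$$
$$\sigma^2=2^{15},\quad b=256(1+\sigma^2)T,\quad m=c\ell^2b,\quad M=T^{10}.$$
Thus $m=O(T^4\log^5T)$, $2^\ell\ge T^{40}$, and $d$ is polynomial in $T$.

A *node* has $\ell$ *links*, each present in $c$ copies. Copy $g$ of link $j$ is called the *cell* $(g,j)$. Each link has an *owner* in $\{1,\dots,m\}$. Each cell has a list of $\ell b$ *masking indices* from the same set.

Let $W$ be a real $T\times m$ matrix with columns $W_i$. We say that $W$ *misses* a link if, in each of its $c$ cells, the owner's column is a linear combination of the listed columns with a coefficient vector of norm at most $1/\sigma$. A node is *open* for $W$ if $W$ misses fewer than $\ell/2$ of its links.

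PROPOSITION 6.1. *There are $M$ nodes such that no index occurs more than $\ell$ times in the lists of any one node, and such that for every $W$ at most $2M/T^2$ nodes are open.*

Proof. Draw all indices independently and uniformly. The lists of a node have $m$ entries in total. Hence the first property fails with probability at most $Mm/(\ell+1)!=o(1)$.

Fix $W$, and form a matrix from $b+1$ random columns. Let $p$ be the first diagonal entry of the orthogonal projection onto its row space. By symmetry, $\mathbb Ep\le T/b$. If $p<1$, the first column is a combination of the others with squared coefficient norm $p/(1-p)$. So a combination of norm at most $1/\sigma$ fails to exist with probability at most $(1+\sigma^2)T/b=1/256$.

Outside a set of owners of probability $1/128$, the conditional probability of this failure is at most $1/2$. Each list consists of $\ell$ independent blocks of length $b$. Thus a link is missed except with probability $1/128+c2^{-\ell}\le1/64$. The links are independent, so a node is open with probability at most $2^\ell64^{-\ell/2}\le T^{-2}$.

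For a cell with owner $i$ and list $(i_s)$, the condition above is equivalent to $\sigma^{-2}\sum_sW_{i_s}W_{i_s}^T-W_iW_i^T\succeq0$. This is decided by the signs of the coefficients of the characteristic polynomial. Apply (C) with $k=Tm$, $s=c\ell T$, $e=2T$ and $\eta=T^{-2}$. Its exceptional probability is $\exp(O(T^5\log^6T)-T^6/32)=o(1)$. ■

Fix these nodes. Fix also a set $U$ of unit vectors in $R^d$, called *codewords*, with three properties:

- $\log|U|\ge d/(8c^2)$;
- distinct codewords satisfy $|\langle u,u'\rangle|\le1/c$;
- the mean of $\langle u,u'\rangle^2$ over $U\times U$ is at most $4/d$.

A sample of $\lceil e^{d/(8c^2)}\rceil$ uniform unit vectors has these properties with positive probability. This follows from the bound $\mathbb P(|\langle u,u'\rangle|>t)\le2e^{-dt^2/2}$ and Markov's inequality.

An *address* is a pair $a=(\nu,k)$, where $\nu$ is a node and $k\le n$. Let $\mathcal A$ be the set of addresses, and fix $a_1\in\mathcal A$. A map $h:U\to\mathcal A$ will be chosen in Proposition 6.5.

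**The set $X$.** A point has a block $z_{t,\nu,g,j}\in R^d$ for each layer $t\le T$, node $\nu$, copy $g$ and $j=0,\dots,\ell$. It also has a final block in $R^{\mathcal A}$.

Given $u_1,\dots,u_T\in U$, put $a_{t+1}=h(u_t)$ and write $a_t=(\nu_t,k_t)$. A *trajectory* is a point with $z_{t,\nu_t,g,0}=e_{k_t}$ and $z_{t,\nu_t,g,\ell}=u_t$ for all $t$ and $g$, where $e_k$ is a coordinate vector. Its intermediate blocks in these nodes lie in the unit ball, its final block is $e_{a_{T+1}}$, and all its other blocks vanish. Let $X$ be the convex hull of all trajectories. Its diameter is at most $D_0$, where $D_0^2=12cT\ell$.

**The functions.** A *noise matrix* is a symmetric $2d\times2d$ matrix $\Gamma$ that is standard Gaussian for the inner product $\frac d2\operatorname{tr}(AA')$. Its off-diagonal entries have variance $1/d$. Its operator norm exceeds 4 with probability at most $2e^{-d/3}$ [17]. Independently for each layer $t$ and node $\nu$, we make the following choices.

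1. Draw $u_t(\nu,k)$, $k\le n$, independently and uniformly from $U$.
2. If their Gram matrix is within $1/c$ of the identity in operator norm, complete the polar factor of these columns to $\Pi\in SO(d)$ by a fixed rule. Then $|\Pi e_k-u_t(\nu,k)|\le1/c$. Otherwise put $\Pi=\mathrm{Id}$.
3. For each copy $g$, draw independent Haar rotations $O_{g,1},\dots,O_{g,\ell-1}$. Define $O_{g,\ell}$ by $O_{g,\ell}\cdots O_{g,1}=\Pi$.
4. For each cell $(g,j)$, draw independent noise matrices $\Gamma_0,\dots,\Gamma_{\ell b}$, and put
$$\Lambda=\begin{pmatrix}\mathrm{Id}&-O_{g,j}^T\\-O_{g,j}&\mathrm{Id}\end{pmatrix},\qquad S=\Lambda+\tau\Gamma_0.$$

Let $\zeta=(z_{t,\nu,g,j-1},z_{t,\nu,g,j})$. The cell contributes $\frac12\langle(S+4\tau\,\mathrm{Id})\zeta,\zeta\rangle$ to its owner. It contributes $\frac12\langle(\Gamma_s+4\,\mathrm{Id})\zeta,\zeta\rangle$ to its $s$-th masking index. Each $f_i$ is the sum of the contributions to $i$. These functions do not depend on $h$.

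Call the data *regular* if all the Gram conditions hold and all noise matrices have norm at most 4. By Markov's inequality for the squared Frobenius norm, a Gram condition fails with probability at most $4n^2c^2/d=4c^2/n$. Hence the data are regular with probability $1-o(1)$.

For regular data all contributions are convex and nonnegative. Since a block belongs to at most two cells, $f_i''\preceq L_0\,\mathrm{Id}$ with $L_0=36\ell$. Also $0\le f_i\le L_0D_0^2$ on $X$.

The *true path* is defined by $a_1^*=a_1$ and $a_{t+1}^*=h(u_t(a_t^*))$.

PROPOSITION 6.2. *Suppose that the data are regular, and that the entry $a_{T+1}^*$ of the final block of $x\in X$ is at most $1/4$. Then*
$$f_0(x)-f^*\ge17\ell T=L_0D_0^2/(6912\,T^3\ell^4).$$

Proof. Consider the trajectory along the true path, with intermediate blocks $O_{g,j}\cdots O_{g,1}e_k$. In each layer, any one function receives at most $8\ell$ from masking terms, $8\tau c\ell=8$ from terms containing $\tau$, and $1/(2c)$ from terms containing $\Lambda$. Hence $f^*\le17\ell T$.

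Write $x$ as the mean of a random trajectory, and let $p_t$ be the probability that its address $a_t$ equals $a_t^*$. Then $p_1=1$ and $p_{T+1}\le1/4$. Fix $t$, let $a_t^*=(\nu,k)$, and write $z_{g,j}$ for the blocks of $x$ at this node and layer. The properties of $U$ and $\Pi$ give
$$\langle\Pi z_{g,0},\Pi e_k\rangle=p_t,\qquad\langle z_{g,\ell},\Pi e_k\rangle\le p_{t+1}+2/c.$$
Therefore $p_t-p_{t+1}\le2/c+\sum_j|O_{g,j}z_{g,j-1}-z_{g,j}|$ for every $g$.

The owner of link $j$ has value at least $\frac12\sum_g|O_{g,j}z_{g,j-1}-z_{g,j}|^2$. Averaging over $g$ and summing over $t$, we obtain
$$3/4\le2T/c+T\ell\sqrt{2f_0(x)/c}.$$
Thus $f_0(x)\ge c/(8T^2\ell^2)=34\ell T$. ■

We next show that noisy observations of the factors say little about their product.

PROPOSITION 6.3. *Let $\mathcal J\subset\{1,\dots,\ell\}$ have $\ell/2$ elements. For $j\notin\mathcal J$ let $Y_j=O_j$. For $j\in\mathcal J$ let $Y_j$ be $O_j$ plus a matrix of independent $N(0,\sigma^2/d)$ entries. Let $\mathbb Q$ be the law of $(Y_j)$ for independent Haar rotations $O_j$, and let $\mathbb Q_\Pi$ be its law given $O_\ell\cdots O_1=\Pi$. Then $\mathrm{KL}(\mathbb Q_\Pi\|\mathbb Q)\le d$.*

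Proof. Take independent rotations, and put $V_j=O_j\cdots O_1$ and $\iota_j=\mathcal I(V_j;Y_1,\dots,Y_j)$. By invariance under left multiplication of $O_\ell$ and $Y_\ell$, the divergence in question equals $\iota_\ell$ for every $\Pi$.

For $j\notin\mathcal J$ with $j>1$, we have $\iota_j=\iota_{j-1}$. Let $j\in\mathcal J$, and let $\mu$ be the law of $V_{j-1}$ given $Y_1,\dots,Y_{j-1}$. The rotation $V_j$ is Haar and independent of these observations and of $V_{j-1}$. Given $V_j$, the observation $Y_j$ is $V_jV_{j-1}^T$ plus noise. Couple $\mu$ optimally with Haar measure. Convexity of relative entropy then gives
$$\iota_j\le\frac d{2\sigma^2}\,\mathbb EW_2^2(\mu,\text{Haar}).$$
This is always at most $2d^2/\sigma^2$. For $j>1$ it is also at most $8\iota_{j-1}/\sigma^2$, by (B). Hence $\iota_\ell\le d^2(8/\sigma^2)^{\ell/2}=d$. ■

We now strengthen the evaluations. At $(x,w)$, every cell with owner $i$ and list $(i_s)$ separately returns
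$$S\zeta,\qquad\Gamma_s\zeta\ \ (s\ge1),\qquad w_iS+\sum_{s\ge1}w_{i_s}\Gamma_s. \tag{6.1}$$
These answers determine the ordinary evaluation.

Consider a deterministic method, and let $\mathcal T_r$ be its record after $r<T$ evaluations. Given $\mathcal T_r$, the data of different pairs $(t,\nu)$ remain independent, because each answer in (6.1) concerns only one pair. The conditional law of each pair depends only on the queries and on its own answers. Let $\pi_{t,r,a}$ be the law of $u_t(a)$ given $\mathcal T_r$. We write $\operatorname{av}_a$ for the mean over $\mathcal A$.

PROPOSITION 6.4. *For every such method, $\mathbb E\operatorname{av}_a\mathrm{KL}(\pi_{t,r,a}\|\mathrm{unif})\le3T^{-2}\log|U|$.*

Proof. Let the rows of $W$ be the $r$ weight vectors used, completed by zeros. Fix $t$, a node $\nu$ and a set $\mathcal J$ of $\ell/2$ links. Let $\mathcal E$ be the event that $W$ misses all links in $\mathcal J$. We claim that
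$$\mathbb E\Big[1_{\mathcal E}\sum_k\mathrm{KL}(\pi_{t,r,(\nu,k)}\|\mathrm{unif})\Big]\le5c^3\ell^3Td. \tag{6.2}$$

Reveal the data of all other pairs $(t',\nu')$, and the rotations and noise matrices of the links outside $\mathcal J$. Stop the method just before the first query that would make a link in $\mathcal J$ cease to be missed. On $\mathcal E$ the method is not stopped. The $n$ codewords are independent and relative entropy is convex. Hence the left side of (6.2) is at most the mutual information between these codewords and the stopped record together with the revealed data.

*Simulation.* Consider a cell of a link in $\mathcal J$, and orthonormalize the successive vectors $(w_{i_s})_s$. While the link is missed, there is a vector $\gamma$ with $|\gamma|\le1/\sigma$ such that $w_i=\sum_s\gamma_sw_{i_s}$ for every query so far. Dependent queries therefore have redundant matrix answers. The other matrix answers are equivalent to
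$$A_p=\alpha_pS+\sum_sv_{ps}\Gamma_s,$$
where the vectors $v_p$ are orthonormal. Since $\alpha_p=\langle\gamma,v_p\rangle$, we have $\sum\alpha_p^2\le\sigma^{-2}$.

By (D), the answers can be generated from the products $S\zeta$, from matrices $\alpha_pS+\Gamma^{(p)}$ with fresh noise matrices $\Gamma^{(p)}$, and from independent random numbers:

- For a new $\zeta$, the component of $(\Gamma_s\zeta)_s$ along an earlier $v_p$ is $A_p\zeta-\alpha_pS\zeta$. The remaining components have a conditional Gaussian law that does not involve $S$.
- For a new $v_p$, the action of $A_p$ on the vectors $\zeta$ already used is known. Its compression to their orthogonal complement has the law of the compression of $\alpha_pS+\Gamma^{(p)}$.

The matrices $\alpha_pS+\Gamma^{(p)}$ can in turn be generated from the single matrix $Y=S+\sigma\Gamma'$, where $\Gamma'$ is a fresh noise matrix. To see this, add an independent Brownian bridge to the path $s\mapsto sY$ on $[0,\sigma^{-2}]$. Given $S$, the result is a Brownian motion with drift $S$. Take its successive increments over intervals of length $\alpha_p^2$, and divide them by $\alpha_p$. If $\alpha_p=0$, use independent noise.

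*Information.* By Proposition 6.3, applied to each copy, the matrices $Y$ and the revealed data carry information at most $cd$ about the codewords. The additional noise $\tau\Gamma_0$ can only lower this amount.

Gaussian conditioning gives
$$S=\vartheta\Lambda+(1-\vartheta)Y+\tau\sqrt\vartheta\,\Gamma'',\qquad\vartheta=\sigma^2/(\sigma^2+\tau^2),$$
where the noise matrix $\Gamma''$ is independent of the rotations and of $Y$. Since $\Lambda$ has operator norm 2, its projection onto the functionals measured by $T$ products has squared norm at most $\frac d2\cdot2T\cdot4=4dT$. By (D), the products $S\zeta$ add information at most $4dT/\tau^2$ per cell. There are at most $c\ell$ cells, so (6.2) follows.

Every divergence is at most $\log|U|$, and at most $2M/T^2$ nodes are open. Summing (6.2) over the at most $2^\ell$ sets $\mathcal J$, we bound the required mean by
$$2T^{-2}\log|U|+5c^3\ell^3Td\,2^\ell/n.$$
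Since $2^\ell/n\le T^{-40}$ and $\log|U|\ge d/(8c^2)$, the proof is complete. ■

A method knows $h$, so it might try to learn only $h(u_t(a))$. The next result excludes this.

PROPOSITION 6.5. *The map $h$ can be chosen so that, for every method as above, $\delta_{t,r}(a)=\mathrm{TV}(h(\pi_{t,r,a}),\mathrm{unif})$ satisfies $\mathbb E\operatorname{av}_a\delta_{t,r}(a)\le10T^{-2}$.*

Proof. For a pair $(t,\nu)$, collect the matrices $(S/\tau,\Gamma_1,\dots,\Gamma_{\ell b})$ of all cells into one vector $\xi$. Collect the matrices $(\Lambda/\tau,0,\dots,0)$ into $\theta$. The dimension of these vectors and $|\theta|^2$ are both at most $d^3$. Thus $|\xi|\le d^2$ except with probability $2/d$.

By (D), the conditional law of the codewords and rotations is their initial law reweighted by $\exp(\langle Q\xi,\theta\rangle-\langle Q\theta,\theta\rangle/2)$. Round the entries of $Q\xi$ and $Q$ to multiples of $d^{-20}$. This changes the exponent by at most $1/d$. Hence there is a family $\mathcal F$ of $\exp(O(d^6\log d))$ laws on $U$ such that, whenever $|\xi|\le d^2$, each $\pi_{t,r,(\nu,k)}$ is within $T^{-2}$ in total variation of a member of $\mathcal F$. This family depends neither on $h$ nor on the method.

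Choose the values of $h$ independently and uniformly. For $\mu\in\mathcal F$, let $\mu'$ be the restriction of $\mu$ to its atoms of mass at most $|U|^{-1/2}$. For $\mathcal B\subset\mathcal A$, Hoeffding's inequality gives
$$\big|\mu'(h^{-1}\mathcal B)-\mu'(U)|\mathcal B|/|\mathcal A|\big|\le T^{-2}$$
except with probability $2\exp(-2T^{-4}|U|^{1/2})$. Since $|U|$ exceeds every fixed power of $d$, some $h$ satisfies all these inequalities. Fix such an $h$.

The discarded atoms of $\mu$ form a set of at most $|U|^{1/2}$ codewords. By the entropy inequality, any law $\pi$ gives such a set mass at most $2(\mathrm{KL}(\pi\|\mathrm{unif})+1)/\log|U|$. Thus, when $|\xi|\le d^2$,
$$\delta_{t,r}(a)\le3T^{-2}+2\big(\mathrm{KL}(\pi_{t,r,a}\|\mathrm{unif})+1\big)/\log|U|.$$
Proposition 6.4 completes the proof. ■

We are ready for the second principal result.

THEOREM 6.6. *There is an absolute constant $C$ with the following property. Let $T\ge C$, $m\ge CT^4\log^5T$, $N\ge T^C$ and $L,D>0$. Then there is a compact convex set $X\subset R^N$ of diameter at most $D$ for which the following holds.*

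*For every randomized method that makes fewer than $T$ evaluations and returns $x\in X$, there are $m$ convex quadratics, with $f_i''\preceq L\,\mathrm{Id}$ and $|f_i|\le LD^2$ on $X$, such that with probability at least $1/2$*
$$\max_if_i(x)-\min_{y\in X}\max_if_i(y)>\frac{LD^2}{CT^3\log^4T}.$$

Proof. We may add zero functions and unused coordinates, and rescale. It therefore suffices to treat the construction above, whose dimension is polynomial in $T$. Fix the random choices of the method. On irregular data let it act arbitrarily, within its budget and with output in $X$.

For $2\le t\le T+1$, let $\eta_t$ be the expected total variation distance between the law of $a_t^*$ given $\mathcal T_{t-2}$ and the uniform law. Proposition 6.5 with $r=0$ gives $\eta_2\le10T^{-2}$.

The address $a_t^*$ depends only on the layers before $t$. So it is independent of layer $t$ given $\mathcal T_{t-1}$, and $\eta_{t+1}\le\mathbb E\,\delta_{t,t-1}(a_t^*)$. The function $\delta_{t,t-1}$ takes values in $[0,1]$. It is determined by $\mathcal T_{t-2}$ and the data of layer $t$, since $\mathcal T_{t-2}$ determines the next query. Given $\mathcal T_{t-2}$, it is therefore independent of $a_t^*$. Hence
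$$\eta_{t+1}\le\eta_t+\mathbb E\operatorname{av}_a\delta_{t,t-1}(a)\le\eta_t+10T^{-2}.$$
It follows that $\eta_{T+1}\le10/T$.

The final block of the output is a probability vector determined by $\mathcal T_{T-1}$. Its entry $a_{T+1}^*$ thus has mean at most $10/T+1/|\mathcal A|$. So the assumptions of Proposition 6.2 hold with probability $1-o(1)$. Averaging over the random choices of the method gives one regular problem with the required property. ■

Theorems 5.3, 5.4 and 6.6 together give the following result.

COROLLARY 6.7. *Consider all problems satisfying Hypothesis 2.1 with $f_i''\preceq L\,\mathrm{Id}$ and $V=LD^2$, and put $K=LD^2/\varepsilon$. Suppose that $\min\{m,K\}\ge C$ and $N\ge\min\{m,K\}^C$, where $C$ is a sufficiently large absolute constant. Then the least worst-case number of evaluations that gives an $\varepsilon$-solution with probability at least $2/3$ is*
$$\min\{m^{1/4},K^{1/3}\},$$
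*up to factors polynomial in $\log(mNK)$.*

## 7. Conclusions

For convex quadratic minimax problems in polynomially large dimension, we have determined the randomized number of Lagrangian Hessian evaluations up to logarithmic factors. The exponent of $m$ is $1/4$, compared with $1/2$ for interior point methods, and it is attained without a feasible start or a constraint qualification.

The results concern information only. The subproblems (3.6) contain $m$ known quadratic forms, and we claim no saving in arithmetic. The lower bound also holds for any larger class of smooth convex functions, but the upper bounds are proved only for quadratics. We have not determined whether the factor $\log N$ can be removed, or whether the lower bound holds when $X$ is a ball.
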